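# Analysis and Design of a Recurrent Neural Network That Attains the Shannon Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recurrent neural network used as an associative memory is an error-correcting code together with its decoder. This paper shows that continuous-time Hopfield networks, with self-connections and two time constants allowed, attain the Shannon capacity. Let $0<p<1/2$ and $R<1-h(p)$, where $h$ is the binary entropy. For all large $N$, a network of $N$ logistic neurons with constant symmetric weights stores at least $2^{RN}$ binary words, which are chosen by the designer. With probability tending to one, it restores a random stored word after each of the $N$ bits has been flipped independently with probability $p$. No rate above $1-h(p)$ is possible. The weights are polynomially bounded integers, and every binary initial state leads to a stored word in polynomial time. A second network of the same rate always returns a nearest stored word, and the expected fraction of its bits in error tends to zero.**

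## I. Introduction

An associative memory stores a set of binary words and restores a word from a corrupted copy. Suppose that it has $N$ neurons and stores $2^{RN}$ words, and that each bit is flipped independently with probability $p$. By Shannon's theorem [1], reliable recall requires

$$R\le 1-h(p),\qquad h(p)=-p\log_2p-(1-p)\log_2(1-p).$$

This bound assumes nothing about the decoder. It is a basic question how much of it is lost when the decoder is a symmetric network that can only descend its own energy.

Many constructions have been given since Hopfield [2] introduced the analog network and Platt and Hopfield [3] applied it to decoding. McEliece et al. [4] show that the outer-product rule stores on the order of $N/\log N$ random words. Far more can be stored if the designer chooses the words. Hillar and Tran [5] store $2^{\Theta(\sqrt N)}$ words and tolerate flip probabilities approaching $1/2$, which meets Shannon's bound at rate zero. Fiete, Schwab, and Tran [6] obtain a rate of order $1/\log N$. Chaudhuri and Fiete [7] use expander codes to obtain a positive rate while correcting a positive fraction of errors. Shafiei Kafraj, Krotov, and Latham [8] obtain a capacity exponential in the number of hidden neurons when the visible neurons are much more numerous. Demircigil et al. [9] store exponentially many random words, but with interactions of unbounded order. A general decoder can be simulated in a symmetric network by the method of Šíma and Orponen [10], which multiplies the number of neurons, and so divides the rate, by a constant. None of these results attains Shannon's bound at a positive rate with pairwise connections.

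Our starting point is Wang's network for linear programming [11]. It has one neuron per variable and constant symmetric weights, and it receives the cost vector only through a threshold that dies away. Its final state is meant to be a solution of $Av=b$ selected by a transient input. It can therefore be read as a memory whose content is a feasible set and whose recall is steered by a time-varying threshold.

In this paper we generate such a threshold inside the network, using a vanishing fraction of the neurons, and prove that the resulting autonomous network attains Shannon's bound. The stored words are the zero-one solutions of a designed system $Ax=b$. The auxiliary neurons are counted in $N$ and are exposed to the noise. We first describe the network and its realization with symmetric weights, then prove that it follows a prescribed decoding rule from every binary initial state, and finally choose the constraints.

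## II. Problem Statement

Consider the network of [2],

$$C_i\dot u_i=-u_i+\sum_{j=1}^N w_{ij}v_j+\theta_i,\qquad v_i=\frac1{1+e^{-u_i}}, \tag{1}$$

where $w_{ij}=w_{ji}$ and $w_{ii}$ may be nonzero. A *cue* $y\in\{0,1\}^N$ is presented by setting $u_i(0)=N(2y_i-1)$, and there is no input afterwards. The cue *recalls* $y'\in\{0,1\}^N$ by time $T$ if $\|v(t)-y'\|_\infty\le1/4$ for all $t\ge T$. A family of networks is *polynomial* if the $w_{ij}$ and $\theta_i$ are integers of size $N^{O(1)}$ and $1\le C_i\le N^{O(1)}$. Throughout, $N$ is sufficiently large.

The first $n$ neurons are *data neurons*, with outputs $x$. The stored words are the points of

$$\hat V=\{x\in\{0,1\}^n: Ax=b\}, \tag{2}$$

followed by $N-n$ zeros. If the data part of the cue is $a$, then finding a nearest stored word is the zero-one linear program of minimizing $(\mathbf 1-2a)^Tx$ over $\hat V$.

Let $\ell=\lfloor\frac12\log_2N\rfloor$. The data are divided into *blocks* of $k$ bits. A block consists of either one row or $\ell$ rows of length $\ell$. The system (2) imposes on each block $X$ the same constraints $A_0X=b_0$, where $A_0$ is a zero-one matrix with $O(k/\log\ell)$ rows.

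A *repair rule* assigns to each infeasible block a position to be flipped and a *height* in $\{1,\dots,2k\}$. The flip must produce either a feasible block or a block of smaller height. The rule is *simple* if it is computed by a threshold circuit of bounded depth with $O(N^{2/3})$ gates and integer weights of size $N^{O(1)}$. The position is given by indicator bits and the height by a sum of output bits.

For $a\notin\hat V$, let $a^+$ result from applying the rule once to the first infeasible block. We call $[a,a^+]$ a *repair edge* of the cube. Put

$$\varphi(a)=(2k+1)(\text{number of infeasible blocks})+(\text{height of the first one}),$$

and put $\varphi=0$ on $\hat V$. Then $\varphi(a^+)\le\varphi(a)-1$, so repeated repair leads from every $a$ to a point $a^*\in\hat V$. Our task is to make (1) carry $a$ to $a^*$ with $n=(1-o(1))N$. There is no room for a copy of the data, or even for one auxiliary gate per bit.

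## III. Network Configuration

This section constructs a function $F(x)$ whose valleys are the repair edges. It is computed by a feedforward circuit, which Section IV converts to symmetric connections.

### A. Signals

A *circuit* on $x\in[0,1]^n$ is a list of gates $z_g=(e_g)_+$, where $e_g$ is affine in $x$ and the earlier gates. A *signal* is an affine function of $x$ and the gates. All circuits below have bounded depth and coefficients of size $N^{O(1)}$.

A network rounds off the corners of the gates, so we need a derivative that allows for this. Let $0<\zeta<0.01$. At a point $x$, choose numbers $\kappa_g\in[0,1]$ with $\kappa_g=1$ if $e_g>\zeta$ and $\kappa_g=0$ if $e_g<-\zeta$. A *$\zeta$-derivative* $D$ is obtained from the usual sum and product rules and from $Dz_g=\kappa_gDe_g$. A signal is *held* at $x$ if all its $\zeta$-derivatives vanish there. We use three devices.

1) *Step.* Let $\operatorname{st}(Z)=(3Z-1)_+-(3Z-2)_+$. Its value lies in $[0,1]$, its derivative is a nonnegative multiple of $DZ$, and it is a held bit if $Z\le0.32$ or $Z\ge0.68$. Thus a comparison with a fixed margin, or an integer threshold gate applied to held bits, costs two gates and yields a held bit.

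2) *Switch.* For a polynomial bound $M\ge1+\max|Z|$, let $\beta*Z=(Z-M+2M\beta)_+-M\beta$. If $\beta$ is a held bit, this signal has value $\beta Z$ and derivative $\beta DZ$.

3) *Fold.* For $Z\ge0$,
$$\operatorname{dist}(Z,2j\mathbb Z)=Z+2\sum_{i\ge1}(-1)^i(Z-ij)_+ .$$
Apply this to $Z+2$ with $j=\lceil\sqrt n\rceil$, and then to the result with $j=1$. This computes $\operatorname{tri}(Z)=\operatorname{dist}(Z,2\mathbb Z)$ on $[-2,n+2]$ with $O(\sqrt n)$ gates. Its derivative is $\kappa DZ$ with $|\kappa|\le1$, and $\kappa$ is the true slope if $\operatorname{dist}(Z,\mathbb Z)>\zeta$.

### B. Readers

Suppose that $a^+$ differs from $a$ in coordinate $\iota$. Let $s(a)=1-2a_\iota$, let $P$ be the block containing $\iota$, and let $P'$ be the set of coordinates that occupy the same position as $\iota$ in their blocks. For $a\in\hat V$, let $s(a)=0$ and $P=P'=\emptyset$. Define

$$d(a)=s(a)(\mathbf 1_P+\mathbf 1_{P'}).$$

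This vector is the part of the time-varying threshold that selects a neuron. As in a coincident-current core memory [12], it has size 2 at the selected coordinate and size at most 1 elsewhere.

Write $\omega(x)=\sum_i x_i$. A vertex $a$ is even or odd according to $\omega(a)$.

*Lemma 1:* For each parity there is a circuit, called a *reader*, with $O(N/\log\log N)$ gates and the following property. If $a$ has that parity and $\|x-a\|_1\le3/4$, then the reader supplies $\varphi(a)$ and $s(a)$ as held signals. It also supplies $\mathbf 1_P^Tx$, $\mathbf 1_{P'}^Tx$, and $d(a)^Tx$, with derivatives $\mathbf 1_P$, $\mathbf 1_{P'}$, and $d(a)$.

*Proof:* A comparison of $\omega(x)$ with an integer of the other parity has margin $1/4$. A coarse round and a fine round, each of $O(\sqrt n)$ comparisons, give $\omega(a)$ as a held signal. For any set $I$ of coordinates, put

$$c_I=\sum_{i\in I}x_i-\tfrac12[\omega(x)-\omega(a)].$$

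This signal needs no further gate. It differs from $\sum_{i\in I}a_i$ by at most $3/8$, because $x-a$ enters the difference with coefficients $\pm1/2$. Hence two comparisons with half-integers test one constraint at $a$. Threshold gates then indicate which blocks are infeasible, and give bits $\beta_j$ indicating the first such block.

Erdős and Rényi [13] proved that there are $O(\ell/\log\ell)$ subsets of $\{1,\dots,\ell\}$ such that every word in $\{0,1\}^\ell$ is determined by its sums over them. For each row of a block and each such subset, let $I_j$ be the corresponding set in block $j$, and form $\sum_j\beta_j*c_{I_j}$. These signals are within $3/8$ of the subset sums of the first infeasible block. The constraint tests and the switches use $O(k/\log\ell)$ gates per block.

The remaining circuitry is shared by all blocks. Comparisons, followed by one AND gate for each row and each of the $2^\ell\le\sqrt N$ candidate words, recover the selected block as held bits. We apply the circuit of the repair rule and set its outputs to zero if no block is infeasible. This gives $\varphi(a)$, $s(a)$, and the selected position. Finally, $O(n/k+k)$ switches give the three sums. ■

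### C. The objective

We use both readers, marked by superscripts 0 (even) and 1 (odd). Each is ignored while it passes from one vertex to another. The alternation of two circuits is borrowed from reductions between local search problems [14]. With $q(Z)=Z(1-Z)$ and small constants $\sigma,\epsilon>0$, define

$$\tau=\operatorname{tri}(\omega),\qquad \alpha=\operatorname{st}(\tau),\qquad S=(1-\alpha)*s^0+\alpha*s^1,\qquad\tilde\tau=\operatorname{tri}(\omega+\sigma S),$$

$$\psi^0=5n\varphi^0+\tfrac32\tilde\tau-(d^Tx)^0,\qquad\psi^1=5n\varphi^1+\tfrac32(1-\tilde\tau)-(d^Tx)^1,$$

$$G=(1-\alpha)\psi^0+\alpha\psi^1,\qquad B=\tfrac1{10}\,\nu\,\big(\min\{\tau,1-\tau\}-0.3\big)_+,$$

$$F(x)=\sum_iq(x_i)-q(\tilde\tau)+B+\epsilon G. \tag{3}$$

The minimum is computed as $\tau-(2\tau-1)_+$. On an edge of the cube, $\tau$ is the distance from the even end.

It remains to define $\nu$. Say that $x$ is *near* an edge of direction $i$ if its other coordinates differ from those of the edge by a total of at most $2/n$. Suppose that this holds and that $0.29\le\tau\le0.71$. Then Lemma 1 applies at both ends of the edge. Each of the four sums $\mathbf 1_P^Tx$, $\mathbf 1_{P'}^Tx$ supplied by the two readers is within $2/n$ of an integer if its set omits $i$, and is at least $0.28$ from every integer otherwise. The edge is a repair edge exactly when both sets of one end contain $i$. Folds and steps therefore give a signal $\nu$, always in $[0,1]$, which at such points is held at 0 for a repair edge and at 1 for any other edge.

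The first two terms of (3) confine $x$ to the edges of the cube. The term $B$ closes the edges that the rule does not use, and $G$ tilts the others. The shift $\sigma S$ keeps the state from stalling at an infeasible vertex.

Let $K=N^{O(1)}$, $K\ge1$, bound $|S|$, $|G|$, and all their partial derivatives, for every $\sigma\in[0,1]$ and every choice of the $\kappa_g$ in $[0,1]$. We set

$$\epsilon=n^{-4}/K,\qquad\sigma=\epsilon/(nK),\qquad\zeta=\epsilon\sigma/n. \tag{4}$$

## IV. Circuit Realization

We replace each gate by two *control neurons*. At equilibrium, their reaction on the data neurons is a derivative of $F$. This mechanism is closely related to those of Xie and Seung [15] and Fearnley et al. [16]. We prove the version needed here.

For a vector $\gamma$ and a point $x$ of a unit cube, let

$$\operatorname{gap}(\gamma,x)=\max_{x'}\gamma^T(x-x'),$$

where $x'$ ranges over the cube. The gap is a sum of nonnegative terms, one for each coordinate.

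*Lemma 2:* Let the circuit of Section III have $n'$ gates. There are a quadratic function $E(x,r)$ on $[0,1]^n\times[0,1]^{2n'}$, with coefficients of size $N^{O(1)}$, and a number $\rho\le\zeta$ with $1/\rho=N^{O(1)}$, such that:

a) $E(x,r)\ge F(x)-\zeta$ everywhere;

b) if $\operatorname{gap}(\nabla_rE,r)\le\rho$, then $E(x,r)\le F(x)+\zeta$, and $\|\nabla_xE-DF(x)\|_1\le\zeta$ for some $\zeta$-derivative;

c) if $E(x,r)\le F(x)+1$, then $\|r\|_\infty\le1/4$.

*Proof:* Let $z^0(x)$ be the vector of gate values. By (3), $F(x)=Q(x,z^0(x))$ for a quadratic $Q$. Introduce variables $z_g,\bar z_g\ge0$ and regard $e_g$ as an affine function of $(x,z)$. Let $\Delta$ be the depth of the circuit, put $\Lambda_g=\Lambda^{\Delta+1-\operatorname{depth}(g)}$, and define

$$E=Q(x,z)+\sum_g\Lambda_g\Big[\tfrac12(z_g-\bar z_g-e_g)^2+z_g\bar z_g\Big]. \tag{5}$$

Below, $K'$ denotes polynomial bounds independent of $\Lambda$, and $\Lambda$ is a sufficiently large power of $N$.

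The bracket equals $\frac12(z_g^2+\bar z_g^2+e_g^2)-(z_g-\bar z_g)e_g$. In the variables $\sqrt{\Lambda_g}z_g$ and $\sqrt{\Lambda_g}\bar z_g$, the Hessian for fixed $x$ therefore differs from the identity by at most $K'\Lambda^{-1/2}$. Hence $E$ is strongly convex in $(z,\bar z)$ with modulus at least 1. Its minimizer over the nonnegative orthant satisfies

$$\bar z_g=(-e_g)_+,\qquad z_g=(e_g-f_g/\Lambda_g)_+, \tag{6}$$

where $f_g$ is the derivative with respect to $z_g$ of $Q$ and of the terms belonging to later gates. The derivative of term $g$ with respect to $e_g$ is

$$\Lambda_g\big[(e_g)_+-(e_g-f_g/\Lambda_g)_+\big]=\kappa_gf_g .$$

Here $\kappa_g\in[0,1]$ is a difference quotient of $(\cdot)_+$, or a one-sided slope if $f_g=0$. Consequently,

$$f_g=\frac{\partial Q}{\partial z_g}+\sum_{g'}\kappa_{g'}f_{g'}\frac{\partial e_{g'}}{\partial z_g},\qquad\nabla_xE=\nabla_xQ+\sum_g\kappa_gf_g\nabla_xe_g. \tag{7}$$

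Since the depth is bounded, (7) gives $\|f\|\le K'(1+\|z\|)$, and (6) gives $\|z-z^0\|\le K'\|f\|/\Lambda$. Together these imply $\|f\|\le K'$ and $\|z-z^0\|\le K'/\Lambda$.

Thus both arguments of each difference quotient are within $\zeta$ of the true input of the gate, and the $\kappa_g$ define a $\zeta$-derivative. Equations (7) are the chain rule for this derivative, except that $\nabla Q$ is evaluated at $z$ in place of $z^0$. So $\|\nabla_xE-DF\|_1\le K'/\Lambda$ at the minimizer. By (6), bracket $g$ lies between 0 and $2(f_g/\Lambda_g)^2$, so the minimum value is within $K'/\Lambda$ of $F(x)$. We choose $\Lambda$ to make both errors at most $\zeta/2$. This proves a).

Put $r=(z,\bar z)/M$, with a polynomial $M$ so large that all points within distance 2 of the minimizer have $\|r\|_\infty\le1/4$. Strong convexity gives c). Under the hypothesis of b), convexity shows that $E$ exceeds its minimum by at most $\rho$. Hence $(z,\bar z)$ is within $\sqrt{2\rho}$ of the minimizer, and a sufficiently small inverse polynomial $\rho$ gives b). ■

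Since $n'=O(N/\log\log N)$, we can choose a multiple $n$ of $k$ such that

$$n=N-O(N/\log\log N),\qquad n+2n'\le N. \tag{8}$$

Neurons left over are isolated and given $C_i=1$ and $\theta_i=-2$. Their outputs are below $1/4$ after time $O(\log N)$, and we ignore them.

Write $v=(x,r)$ and $\xi=N^2/\rho$. The weight matrix $W$ and the threshold vector $\theta$ are obtained by rounding $-\xi\nabla^2E$ and $-\xi\nabla E(0)$ to nearest integers, keeping $W$ symmetric. Control neurons have $C_i=1$. Data neurons have a common larger value $C$, fixed in the proof of Theorem 1.

## V. Asymptotic Properties

We first describe the set $U=\{x\in[0,1]^n:F(x)\le4n^{-4}\}$ and its stationary points. Put $F_0=\sum_iq(x_i)-q(\tau)$. By (3) and (4),

$$|F-F_0-B|\le2n^{-4}. \tag{9}$$

In particular, $F\le2n^{-4}$ at every vertex.

*Lemma 3:* We have $F_0\ge0$. Every $x\in U$ is near an edge, of direction $i$ say, and either this is a repair edge or $\min\{x_i,1-x_i\}\le0.31$. If $a$ is a vertex nearest to $x$, then $a^*$ is constant along every continuous path in $U$.

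*Proof:* Let $Z$ be a sum of independent bits with means $x_i$, and let $j=\lfloor\omega\rfloor$. Then

$$F_0=\mathbb E[(Z-j)(Z-j-1)]\ge2\Pr[Z\notin\{j,j+1\}].$$

Put $\delta_i=\min\{x_i,1-x_i\}$. Given all bits except $i$ and $i'$, the sum $Z$ takes three consecutive values, each with probability at least $\delta_i\delta_{i'}$. Hence $F_0\ge2\delta_i\delta_{i'}$.

On $U$ we have $F_0+B\le6n^{-4}$, and $B\ge0$. So all the $\delta_i$ except the largest are at most $2n^{-2}$, and $x$ is near an edge. If this is not a repair edge, then $B\le6n^{-4}$ forces $\min\{\tau,1-\tau\}\le0.3+60n^{-4}$, and so $\delta_i\le0.31$.

The nearest vertex can change only at a point where some $x_i=1/2$. There the two nearest vertices are the ends of a repair edge, and they have the same $a^*$. ■

*Lemma 4:* If $x\in U$ and $\operatorname{gap}(DF(x),x)\le2\zeta$ for some $\zeta$-derivative, then $\|x-a\|_1\le\sigma$ for some $a\in\hat V$.

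*Proof:* *Case 1: $\|x-a\|_1\le1/5$ for a vertex $a$.* Put $s_j=1-2a_j$ and $\delta_j=|x_j-a_j|$. Here $\alpha$ is held, $S$ is held at $s(a)$, $DB=0$, and only the reader of $a$ contributes to $G$. Let

$$\lambda=\Big|\sum_js_j\delta_j+\sigma s(a)\Big|,$$

which equals $\tilde\tau$ or $1-\tilde\tau$ according to the parity of $a$. The derivative of $F$ with respect to $\delta_j$ is

$$\gamma_j=1-2\delta_j-\big(1-2\lambda-\tfrac32\epsilon\big)\kappa s_j-\epsilon s_jd_j(a). \tag{10}$$

Here $|\kappa|\le1$, and $\kappa$ is the sign of the expression inside the absolute value if $\lambda>\zeta$. The hypothesis gives $\sum_{j\in I}\gamma_j\delta_j\le2\zeta$ for every set $I$.

Coordinates with $\kappa s_j\le0$ have $\gamma_j\ge1/2$, so their $\delta_j$ sum to at most $4\zeta$. All other coordinates have the same sign $s_j$. Therefore

$$\sum_j\delta_j\le\lambda+\sigma+8\zeta\le\lambda+2\sigma .$$

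If the rule does not select $j$, then $|d_j(a)|\le1$, and (10) gives

$$\gamma_j\ge2(\lambda-\delta_j)+\epsilon/2\ge\epsilon/4.$$

Thus the unselected $\delta_j$ sum to at most $8\zeta/\epsilon\le\sigma/2$. If $a\in\hat V$, this is the assertion.

Otherwise, let $\iota$ be the selected coordinate. Then $\lambda$ lies between $\delta_\iota+\sigma/2$ and $\delta_\iota+3\sigma/2$, and $\kappa=s_\iota$. Since $s_\iota d_\iota(a)=2$,

$$\gamma_\iota=2(\lambda-\delta_\iota)-\epsilon/2\le-\epsilon/4.$$

As $\delta_\iota$ can increase by $4/5$, the gap exceeds $2\zeta$, a contradiction.

*Case 2: there is no such vertex.* Then $x$ is near an edge of direction $i$, and $0.19\le x_i\le0.81$. For $j\ne i$, let $\delta_j$ be the distance of $x_j$ from its value on the edge. With respect to $\delta_j$, the first term of (3) has derivative $1-o(1)$. The other three terms have derivatives of size at most $0.62+o(1)$, $0.1$, and $o(1)$. The total is at least $1/4$, so $\sum_{j\ne i}\delta_j\le8\zeta$.

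It follows that the fractional part of $\omega+\sigma S$ is $x_i+O(\epsilon/n)$. Its derivative with respect to $x_i$ is $1+O(\epsilon/n)$. Hence the first two terms of (3) together have derivative $O(\epsilon/n)$ along the edge.

Let $\psi_a$ denote the signal $\psi$ belonging to an end $a$. Where Lemma 1 applies, its derivative along the edge away from $a$ is

$$\tfrac32-(1-2a_i)d_i(a)+o(1).$$

This is $-1/2+o(1)$ if the edge is $[a,a^+]$, and at least $1/2-o(1)$ otherwise. Lemma 1 applies at both ends unless $\alpha$ is held, and in that case only the nearer end contributes to $G$.

Suppose that the edge is $[a,a^+]$, and differentiate toward $a^+$. Each contributing $\psi$ has derivative at most $-1/3$. The weight of $\psi_{a^+}$ in $G$ has nonnegative derivative. Where this derivative is nonzero we have $\psi_{a^+}<\psi_a$, because $|d^Tx|\le2n$ and $\varphi$ drops by at least 1. Thus the derivative of $G$ is at most $-1/3$, and that of $B$ is zero.

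If the edge is not a repair edge, then $x_i$ is within $0.31$ of one end, and $\alpha$ is held. Toward that end, the derivative of $G$ is at most $-1/3$ and that of $B$ is nonpositive.

In both situations $F$ has derivative at most $-\epsilon/4$ in a direction in which $x_i$ can move by $0.19$. Again the gap exceeds $2\zeta$. ■

*Theorem 1:* For every simple repair rule there is a polynomial network (1), with $n$ as in (8), in which every cue with data part $a$ recalls $(a^*,0)$ by time $N^{O(1)}$.

*Proof:* Take the network of Section IV and put $J=Wv+\theta$. Hopfield's energy function, suitably scaled, is

$$L=E(0)+\frac1\xi\Big\{-\tfrac12v^TWv-\theta^Tv+\sum_i\big[v_i\ln v_i+(1-v_i)\ln(1-v_i)\big]\Big\}.$$

The choice of $W$, $\theta$, and $\xi$ gives

$$|L-E|\le\rho,\qquad\|\nabla E+J/\xi\|_1\le N(N+1)/(2\xi). \tag{11}$$

Since $dv_i/du_i\le1/4$, we have $\xi\dot L=-\sum_iC_i\dot u_i\dot v_i\le-4\|\dot v\|_2^2$. Let $M\ge N$ be a polynomial bound on $\sum_j|w_{ij}|+|\theta_i|$. Then $|u_i|\le M$ at all times, and $\int_0^\infty\|\dot v\|_2^2\,dt\le M^2$.

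We next show that the gap is small at some time in every sufficiently long interval. Let $\bar C\in\{1,C\}$ and $T_0=\bar C\ln(4M)$. Among any $\lceil4M^4T_0\rceil$ consecutive intervals of length $T_0$, there is one on which $v$ moves by at most $1/(2M)$, by the Cauchy–Schwarz inequality. On it each $J_i$ varies by at most $1/2$. At its end, (1) gives

$$|u_i-J_i|\le2Me^{-T_0/C_i}+\tfrac12\le1\qquad\text{whenever }C_i\le\bar C.$$

For these neurons, $-v_iJ_i\le v_i(1-u_i)\le1$, and similarly $(1-v_i)J_i\le1$. By (11), the gap of $\nabla E$ over these coordinates is at most $N^2/\xi=\rho$.

At any such time $t'$, Lemma 2, (11), and the monotonicity of $L$ give

$$F(x(t))-\zeta\le E(v(t))\le F(x(t'))+3\zeta\qquad\text{for all }t\ge t'. \tag{12}$$

First take $\bar C=1$. We obtain such a time $t_1\le T_1$, where $T_1$ is polynomial and independent of $C$. Set $C=2MT_1$. Up to time $t_1$, the net inputs of the data neurons change by at most 1, so $\|x(t_1)-a\|_\infty\le e^{1-N}$. The function $F$ has a polynomial Lipschitz constant, and $F(a)\le2n^{-4}$. By (12), $x(t)\in U$ for all $t\ge t_1$.

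Now take $\bar C=C$. We obtain a polynomial time $t_2\ge t_1$ at which the gap over all coordinates is at most $\rho$. By Lemma 2b), Lemma 4 applies, and $x(t_2)$ is within $\sigma$ of a feasible vertex. By Lemma 3, this vertex is $a^*$.

On the ball $\|x-a^*\|_1\le1/5$, equation (3) reduces to

$$F=F_0+\tfrac32\epsilon\,|\omega(x)-\omega(a^*)|.$$

Hence $F(x(t_2))\le2\sigma$, and (12) keeps $F$ at most $2\sigma+4\zeta<\epsilon/4$ thereafter. A point of $U$ with $\|x-a^*\|_1=1/5$ is near an edge, so it has $|\omega(x)-\omega(a^*)|\ge1/5-4/n$ and $F\ge\epsilon/4$. Thus $x(t)$ remains in the ball for all $t\ge t_2$. Finally, $F\ge-2n^{-4}$ everywhere, so (12) and Lemma 2c) give $\|r(t)\|_\infty\le1/4$. ■

## VI. Storage Capacity

It remains to find few constraints whose zero-one solutions form a good code. We use the standard methods of random binning [17] and concatenation [18]. An integer-valued constraint on $\ell$ bits carries about $\frac12\log_2\ell$ bits of information, and so $O(\ell/\log\ell)$ constraints suffice. Write $d_H$ for the Hamming distance.

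*Lemma 5:* Let $0<p<1/2$, $\eta>h(p)$, and $m=\lceil2\eta\ell/\log_2\ell\rceil$. Let $X$ be uniform on $\{0,1\}^\ell$, and obtain $Y$ by flipping its bits independently with probability $p$. For large $\ell$ there is a zero-one $m\times\ell$ matrix $H$ such that $HX$ has entropy at most $(\eta+o(1))\ell$ and

$$\Pr\big[\exists X'\ne X:\ HX'=HX,\ d_H(X',Y)\le d_H(X,Y)\big]\le2^{-\ell^{3/4}}. \tag{13}$$

*Proof:* Each entry of $HX$ is binomial with at most $\ell$ trials, so its entropy is at most $\frac12\log_2\ell+O(1)$. This gives the first assertion for every $H$.

Now choose $H$ uniformly at random. If $d_H(X',X)=j$, each entry of $H(X'-X)$ is a shifted binomial variable. It vanishes with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}\le(j+1)^{-1/2}$.

Fix $p'\in(p,1/2)$ with $h(p')<\eta$. Except with probability $2^{-\Omega(\ell)}$, we have $d_H(X,Y)\le p'\ell$, and then there are at most $2^{h(p')\ell}$ competing words $X'$. Put $j_0=\ell/(\log_2\ell)^3$. A competitor with $j\ge j_0$ satisfies $HX'=HX$ with probability at most $j_0^{-m/2}=2^{-(\eta-o(1))\ell}$. There are at most $(\ell+1)^{j_0}$ competitors with $1\le j<j_0$, and for each the probability is at most $2^{-m/2}$. The total is $2^{-\Omega(\ell/\log\ell)}$, so some $H$ satisfies (13). ■

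*Theorem 2:* Let $0<p<1/2$ and $0<R<1-h(p)$. For all large $N$ there are a polynomial network (1) and a set $\mathcal M\subset\{0,1\}^N$ of at least $2^{RN}$ words with the following properties.

a) Every cue recalls a word of $\mathcal M$ by time $N^{O(1)}$, and every word of $\mathcal M$ recalls itself.

b) Let a word be drawn uniformly from $\mathcal M$, and let each of its $N$ bits be flipped independently with probability $p$. The resulting cue recalls the original word, except with a probability that tends to zero faster than every power of $1/N$.

*Proof:* Choose $\eta>h(p)$ and $R'$ with $R<R'<1-\eta$. Use blocks of $\ell$ rows, so that $k=\ell^2$, and put $\mu=\lceil\sqrt\ell\rceil$. A shortened BCH code [19] provides a binary parity-check matrix $H'$ with $\ell$ columns, at most $\mu\lceil\log_2(\ell+1)\rceil$ rows, and minimum distance at least $2\mu+1$. Let $A_0X$ list, over the integers, the products of $H$ with the rows of $X$ and of $H'$ with its columns. Then $A_0$ has $O(k/\log\ell)$ rows.

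To choose $b_0$, let $X$ be a uniformly random block and $Y$ a noisy copy. Decode each row of $Y$ to the nearest word having the same product with $H$ as the corresponding row of $X$, breaking ties lexicographically. Call it a *failure* if more than $\mu$ rows are decoded wrongly. The rows are independent, so by (13) a failure has probability at most $2^{\ell-\ell^{5/4}}$.

The column constraints have total entropy $O(\ell\mu\log^2\ell)=o(k)$, so $A_0X$ has entropy at most $(\eta+o(1))k$. Let $2^{kZ}$ be the number of blocks that share the value $A_0X$. Then $Z\le1$ and $\mathbb EZ\ge1-\eta-o(1)$. Hence $Z\ge R'$ with probability bounded away from zero. We can therefore fix $b_0$ so that there are at least $2^{R'k}$ feasible blocks and the failure probability, conditional on $A_0X=b_0$, is $O(2^{\ell-\ell^{5/4}})$.

The row decoders are now fixed. Say that $Y$ *decodes to* a feasible block $X$ if its decoded rows agree with those of $X$ in all but at most $\mu$ rows. Such an $X$ is unique by the distance property of $H'$, and a feasible block decodes to itself.

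If $Y$ decodes to $X$, it still does so after any bit is changed to agree with $X$. Indeed, the distance from the affected row to the row of $X$ falls by one, and its distance to any other word falls by at most one. A correctly decoded row therefore remains correctly decoded.

Fix a feasible block $X_0$. If an infeasible block $Y$ decodes to $X$, give it the target $X$ and the height $d_H(Y,X)$. Otherwise give it the target $X_0$ and the height $k+d_H(Y,X_0)$. Flip the first position where $Y$ differs from its target. By the preceding paragraph this is a repair rule, and it carries $Y$ to $X$ whenever $Y$ decodes to $X$.

The rule is simple. Decode the rows by table lookup. By a second lookup, replace each column with the word within distance $\mu$ that has the prescribed parities, if there is one. These $2\ell$ tables use $O(\ell2^\ell)$ threshold gates and bounded depth. A bounded number of further layers, of size $\ell^{O(1)}$, test whether the result is feasible and differs from the decoded rows in at most $\mu$ rows, and then compute the height and the position.

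Apply Theorem 1 with $\mathcal M=\hat V\times\{0\}$. By (8), $|\mathcal M|\ge2^{R'n}\ge2^{RN}$, and a) holds. The original word is recalled unless some block has a failure, whatever the noise does to the other neurons. Since $\ell=\lfloor\frac12\log_2N\rfloor$, the union bound $O(N2^{\ell-\ell^{5/4}})$ gives b). ■

For $R>1-h(p)$, the error probability of every decoder for every set of at least $2^{RN}$ words is bounded away from zero [1], [17]. Together with Theorem 2, this shows that the supremum of the rates at which networks (1) can recall reliably is exactly $1-h(p)$.

*Theorem 3:* For the same $p$ and $R$ and all large $N$, there are a polynomial network (1) and a set $\mathcal M$ of at least $2^{RN}$ words such that every cue recalls a nearest word of $\mathcal M$ by time $N^{O(1)}$. In the experiment of Theorem 2b), the expected fraction of wrongly recalled bits tends to zero.

*Proof:* Use blocks of one row and take $A_0=H$. The averaging argument above gives a vector $b_0$ with at least $2^{R'\ell}$ feasible blocks for which the conditional probability of the event in (13) is $O(2^{-\ell^{3/4}})$.

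Let the height of a block be its distance from the feasible blocks, and flip the first position that lowers this distance. A single table computes this rule, and the rule carries each block to a nearest feasible block. Hence $(a^*,0)$ is a word of $\mathcal M=\hat V\times\{0\}$ nearest to the cue, and Theorem 1 applies. The expected fraction of wrong bits is at most the probability that a given block is wrong. ■

In the terms of [11], the network of Theorem 3 solves the zero-one linear program of Section II exactly, for the designed constraints and every cost vector in $\{-1,1\}^n$. It uses $1+o(1)$ neurons per variable and receives the cost only through its initial state.

## VII. Conclusions

A continuous-time network with constant symmetric weights can store and recall designed words at every rate below the capacity of the binary symmetric channel. Its weights and settling time are polynomial, and no binary cue leads to a spurious state. The construction keeps one neuron per data bit and moves the state along the edges of the cube under a threshold generated by $o(N)$ further neurons.

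The result is asymptotic. The polynomial bounds have large degree, and the fraction of control neurons decreases slowly. The errors considered are random, and no basin of attraction of linear radius is claimed. This paper does not determine whether networks of two-state neurons attain the same rate, or whether one network can combine the word error bound of Theorem 2 with the nearest-word property of Theorem 3.
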